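# A Universal Bound on the Length of Isonormal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the length of isonormal curves, along which the average of the bearings to a set of landmarks keeps a fixed direction. For non-collinear landmarks, we prove that an arc of diameter $D$ that advances by $\Delta$ in that direction has length at most $2D+C\sqrt{D\Delta}$, and that the curve has length at most $CR$ in any ball of radius $R$. The constant $C$ is independent of the dimension and of the number, positions and weights of the landmarks. The coefficient $2$ is optimal. The main tool is a four-point inequality showing that the curve never makes nearly the same trip twice. Both bounds extend to the preimage of any line under the average bearing map, and to the geometric quantile curves of any probability measure not supported on a line. We also show that a field of view narrower than a right angle rules out hairpin turns, while any field of view wider than a right angle allows them.

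## I. INTRODUCTION

The average of the bearings to a set of landmarks is a classical cue for visual homing [9], [14]. It is easy to measure, and it is proportional to the gradient of the sum of the distances to the landmarks. Karimian and Tron [6] use its direction to navigate under field of view (FOV) constraints. Their tangential field steers the robot to an *isonormal curve*, on which this direction agrees with the one recorded at home. They show that such a curve crosses each ellipsoid with foci at the landmarks once, and that it is regular away from the landmarks.

We ask how long an isonormal curve can be. The curve bends around the landmarks and can double back, so one might expect that enough landmarks, placed at enough scales, could make it arbitrarily long within a bounded region. To our knowledge, the question has not been considered before.

Related results come from statistics, convex optimization and geometric function theory. In statistics, isonormal curves are the geometric quantile curves [2], [7], whose behavior at infinity is studied in [4], [13]. In optimization, gradient curves of convex functions have length at most a dimension-dependent multiple of their diameter [3], [10]. Isonormal curves are instead Newton trajectories, and for general smooth convex functions these may even fail to converge [1]. The closest result we know is due to Kovalev, Maldonado and Wu [8]. For a doubling measure of landmarks with suitable decay, and for certain other nonatomic measures that do not concentrate near lines, they prove that the bearing map is $\delta$-monotone. This makes the preimages of lines Lipschitz graphs, with a constant depending on the measure. For arbitrary landmarks no uniform Lipschitz constant exists (Section IV-A). Our result has instead the form of the Hayman–Wu theorem [5], which bounds by an absolute constant the length of the preimage of a line under a conformal map of the disc.

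***Our approach.*** We view an isonormal curve as the path of a Fermat point confined to a sliding hyperplane. The components of the bearings parallel to the hyperplane then balance at every point of the curve. We combine these balance equations into sums that must vanish, and show that certain shapes would make the sums positive. One such sum forbids repeated trips, and another controls long stretches at two separated heights. An induction on scales then shows that, for non-collinear landmarks in any dimension, the length of an arc is at most an absolute multiple of its diameter. We do not optimize the constants.

## II. NOTATION AND PRELIMINARIES

The workspace is $\mathbb R^d$, with any $d\ge2$. The landmarks $p_1,\dots,p_k$ are distinct and have weights $w_i>0$ with sum $W$; in [6] all weights are one. For $x\ne p$ we write
$$r_p=\|x-p\|,\qquad n_p=\frac{x-p}{r_p},\qquad H_p=\frac{P(n_p)}{r_p},$$
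where $P(a)=I-aa^{\mathsf T}$ for a unit vector $a$. The bearing of $p$ is $u_p=-n_p$, and $H_p$ is the Jacobian of $n_p$. We abbreviate the subscript $p_i$ to $i$. The function $\vartheta=\sum w_ir_i$ has gradient $\sum w_in_i$ and Hessian $H=\sum w_iH_i$. The isonormal curve of a unit vector $v_0$ is the set $\xi_{v_0}$ where $\sum w_iu_i$ is a positive multiple of $v_0$.

We denote by $\|f\wedge g\|$ the area of the parallelogram spanned by $f$ and $g$. For any unit vector $n$, the triangle inequality for the sines of angles between lines gives
$$\|f\wedge g\|\le\|f\|\,\|P(n)g\|+\|g\|\,\|P(n)f\|.\tag{1}$$

Fix a unit vector $e$. We call $e\cdot x$ the *height* of $x$, and call vectors orthogonal to $e$ *horizontal*. Throughout, **the landmarks do not all lie on one horizontal line**.

**Definition 1.** Given a horizontal vector $b$ with $\|b\|<W$, let
$$\gamma(h)=\operatorname*{argmin}_{e\cdot x=h}\,\big(\vartheta(x)-b\cdot x\big),\qquad \Gamma=\gamma(\mathbb R).$$
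An *arc* is the image under $\gamma$ of a nondegenerate compact interval. We denote its length by $\ell$, its diameter by $D$, and the difference of the heights of its endpoints by $\Delta$. Notice that $\Delta\le D$.

The objective is coercive and is strictly convex along horizontal lines, so $\gamma$ is well defined and continuous. Away from the landmarks, $\Gamma$ is the preimage of the line $b+\mathbb Re$ under $\nabla\vartheta$. In particular, for $b=0$ and $e=v_0$ it contains both $\xi_{v_0}$ and $\xi_{-v_0}$. We call $\Gamma$ *regular* if it contains no landmark. Primes denote derivatives with respect to $h$.

**Lemma 1.** If $\Gamma$ is regular, then $\gamma$ is real analytic, and
$$\nabla\vartheta(\gamma)=b+te,\qquad H\gamma'=t'e,\qquad t'=\gamma'^{\mathsf T}H\gamma'\tag{2}$$
for a scalar function $t(h)$. In general, $\gamma$ is a locally uniform limit of regular curves of landmark sets in $\mathbb R^{d+1}$.

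*Proof.* If $a^{\mathsf T}H(x)a=0$ with $a\neq0$, all landmarks lie on the line $x+\mathbb Ra$. Hence $H$ is positive definite on horizontal vectors, and the implicit function theorem gives analyticity. Equation (2) follows by differentiating the optimality condition and using $e\cdot\gamma'=1$.

For the second claim, replace each $p_i$ by the two landmarks $(p_i,\pm\varepsilon)$, each of weight $w_i/2$. By symmetry and uniqueness the new curve lies in $\mathbb R^d\times\{0\}$, so it is regular. On this subspace the new objective differs from the old one by at most $W\varepsilon$. Coercivity and uniqueness give convergence as $\varepsilon\to0$. ∎

The next lemma says that an arc with small $\Delta$ runs mostly along lines of sight. The one-landmark estimate in its proof is of the kind found in [8, Lemma 2.2]. Measuring such a path with the Hessian is familiar from the study of central paths [11].

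**Lemma 2.** Let $\Gamma$ be regular and let $B$ be a closed ball of radius $R$. There are numbers $\nu_i>0$ with sum one such that, for all $x,\bar x\in\Gamma\cap B$ and every arc $\mathcal A\subset B$,
$$\sum_i\nu_i\,\|P(n_i(x))(\bar x-x)\|\le4\sqrt{R\,|e\cdot(\bar x-x)|},\tag{3}$$
$$\sum_i\nu_i\int_{\mathcal A}\|P(n_i)\gamma'\|\,dh\le3\sqrt{R\Delta}.\tag{4}$$

*Proof.* Let $o$ be the center of $B$, and set $R_i=R+\|p_i-o\|$, $T=\sum w_i/R_i$ and $\nu_i=w_i/(TR_i)$. On $B$ we have $r_i\le R_i$. Any two values of $n_i$ on $B$ differ by at most $8R/R_i$: this is trivial if $R_i\le4R$, and otherwise $\|H_i\|\le2/R_i$ on $B$. Hence any two values of $t$ on $\Gamma\cap B$ differ by at most $8RT$.

Let bars denote values at $\bar x$, and let $\alpha$ be the angle between $n_i$ and $\bar n_i$. Then
$$(\bar x-x)\cdot(\bar n_i-n_i)=(r_i+\bar r_i)(1-\cos\alpha)\ge\frac{\bar r_i\sin^2\alpha}{2}\ge\frac{\|P(n_i)(\bar x-x)\|^2}{2R_i}.$$
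By (2), the sum of the left sides with weights $w_i$ is $(\bar t-t)\,e\cdot(\bar x-x)$. The Cauchy–Schwarz inequality gives (3). Likewise $t'\ge T\sum\nu_i\|P(n_i)\gamma'\|^2$, and integration followed by Cauchy–Schwarz gives (4). ∎

## III. LENGTH OF ISONORMAL CURVES

We consider the following question.

**Problem 1.** Is there a constant $C$, independent of the landmarks, their weights and the dimension, such that every arc of $\Gamma$ satisfies $\ell\le CD$?

**Remark 1.** Convexity of $\vartheta$ alone cannot give such a bound. Let $g:[0,1]\to[-1,1]$ be any smooth function. For large $A$, the function $(y-g(h))^2+Ah^2$ is strictly convex on $[-2,2]\times[0,1]$, and its minimizers in $y$ trace the graph of $g$.

First, we show that $\Gamma$ cannot repeat a trip. Then, we derive one estimate for flat arcs and another for arcs that are not flat. Finally, we combine the two. In Sections III-A to III-C, the curve $\Gamma$ is regular.

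### A. Repeated trips

**Theorem 1.** There is an absolute constant $K\ge1$ such that, for $h_0<h_1<h_2<h_3$, the points $x_j=\gamma(h_j)$ satisfy
$$\|x_1-x_0\|\le K\big(\|x_2-x_0\|+\|x_3-x_1\|\big).\tag{5}$$

*Proof.* The weights $\prod_{l\ne j}(h_j-h_l)^{-1}$ of the third divided difference alternate in sign and annihilate quadratics. Normalizing their absolute values, we obtain random points $X_0\in\{x_0,x_2\}$ and $X_1\in\{x_1,x_3\}$ whose heights have the same mean and the same variance $\sigma^2>0$. Let $A_j=\mathbb EX_j$ and $\omega_j=X_j-A_j$, for $j=0,1$.

Suppose that (5) fails. After translating and scaling, we may assume that $A_0=0$, that $A_1=a$ is a horizontal unit vector, and that $\|\omega_j\|\le\delta:=1/(K-1)$. Below, $\delta$ is sufficiently small and all implied constants are absolute.

Let $z_j$ be the component of $\omega_j$ orthogonal to both $a$ and $e$, and let $V_j=\mathbb E\|z_j\|^2$. For a landmark $p$, define
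$$\mathcal C(p)=\mathbb E\big[(a+z_1)\cdot n_p(X_1)\big]-\mathbb E\big[(a-z_0)\cdot n_p(X_0)\big].$$
The vectors $a$ and $z_j$ are horizontal and $\mathbb Ez_j=0$, so (2) gives $\sum w_i\,\mathcal C(p_i)=0$. We reach a contradiction by showing that $\mathcal C(p)>0$ for every $p$.

*Expansions.* Fix $p$. In this proof, write $r_j=r_p(A_j)$, $c_j=a\cdot n_p(A_j)$ and $\rho=\|P(a)p\|$, and set
$$\mathcal E_j=\frac{V_j}{r_j}+\frac{\rho^2+\sigma^2}{r_j^3}.$$
We claim that, if $r_j\ge1/20$, then
$$\mathbb E[a\cdot n_p(X_j)]=c_j-\frac{c_j(\sigma^2+V_j)}{2r_j^2}+O(\delta\mathcal E_j),\qquad \mathbb E[z_j\cdot n_p(X_j)]=\frac{V_j}{r_j}+O(\delta\mathcal E_j).\tag{6}$$

Drop the index $j$ and put $\zeta=P(a)\omega$, so that $\mathbb E\|\zeta\|^2=\sigma^2+V$. Let tildes denote values at a point between $A$ and $A+\omega$. The sine $\varphi$ of the angle between $\tilde n$ and $a$ is at most $(\rho+\|\zeta\|)/\tilde r$, and $\|P(\tilde n)\omega-\zeta\|\le\delta\varphi$.

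By Taylor's theorem, $a\cdot n_p(A+\omega)$ is the sum of $c$, a term linear in $\omega$, and
$$-\frac{(a\cdot\tilde n)\|P(\tilde n)\omega\|^2+2(\tilde n\cdot\omega)\,a\cdot P(\tilde n)\omega}{2\tilde r^2}=-\frac{c\|\zeta\|^2}{2r^2}+O\Big(\delta\,\frac{\rho^2+\|\zeta\|^2}{r^3}\Big).$$
Here we used $(a\cdot\tilde n)/\tilde r^2=c/r^2+O(\delta/r^3)$ and $|a\cdot P(\tilde n)\omega|\le\varphi(\|\zeta\|+\delta\varphi)$. Similarly, the mean value theorem and $z\cdot\zeta=\|z\|^2$ give
$$z\cdot\big(n_p(A+\omega)-n_p(A)\big)=\frac{z\cdot P(\tilde n)\omega}{\tilde r}=\frac{\|z\|^2}{r}+O\Big(\delta\,\frac{\|z\|^2+\varphi^2}{r}\Big).$$
Taking expectations proves (6). We now distinguish three cases.

*Case 1: $r_0\le1/20$ or $r_1\le1/20$.* By symmetry, assume $r_0\le1/20$. Then $|r_1-1|\le1/20$ and $c_1\ge1-\rho^2/r_1^2$. In the sum of the two expansions (6), the coefficient of $V_1/r_1$ is $1-c_1/(2r_1)\ge9/19$. Hence
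$$\mathbb E[(a+z_1)\cdot n_p(X_1)]\ge1-2(\rho^2+\sigma^2).$$
Since $\|X_0-p\|\le1/10$, we also have
$$U:=\mathbb E\|P(a)n_p(X_0)\|^2\ge100(\rho^2+\sigma^2+V_0).$$
Using $a\cdot n\le1-\|P(a)n\|^2/2$ and Cauchy–Schwarz, we get
$$\mathbb E[(a-z_0)\cdot n_p(X_0)]\le1-U/2+\sqrt{V_0U}\le1-2U/5.$$
Therefore $\mathcal C(p)\ge38(\rho^2+\sigma^2)>0$.

*Case 2: $r_0,r_1>1/20$, with $0\le a\cdot p\le1$ and $\rho\le1$.* Here $r_0,r_1\le\sqrt2$, so
$$c_1-c_0=\frac{1-a\cdot p}{r_1}+\frac{a\cdot p}{r_0}\ge\frac1{\sqrt2}.$$
Since $\mathcal C(p)=c_1-c_0+O(\delta)$, it is positive.

*Case 3: all remaining positions.* The distance $r(s)=\|sa-p\|$ is at least $1/20$ for $s\in[0,1]$. Moreover, $c_0<0$ implies $r_0\ge1$, and $c_1>0$ implies $r_1\ge1$. By (6),
$$\mathcal C(p)=c_1-c_0+\frac{\sigma^2}2\Big(\frac{c_0}{r_0^2}-\frac{c_1}{r_1^2}\Big)+\frac{V_0}{r_0}\Big(1+\frac{c_0}{2r_0}\Big)+\frac{V_1}{r_1}\Big(1-\frac{c_1}{2r_1}\Big)+O\big(\delta(\mathcal E_0+\mathcal E_1)\big).$$
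The factors multiplying $V_0/r_0$ and $V_1/r_1$ are at least $1/2$. For $c(s)=a\cdot n_p(sa)$, we have $dc/ds=\rho^2/r^3$ and $d(c/r^2)/ds=(3\rho^2/r^2-2)/r^3$. The terms without $V_0,V_1$ therefore add up to
$$\int_0^1\Big(\rho^2+\sigma^2-\frac{3\sigma^2\rho^2}{2r(s)^2}\Big)\frac{ds}{r(s)^3}\ \ge\ \frac{\rho^2+\sigma^2}{2}\int_0^1\frac{ds}{r(s)^3},$$
where we used $\sigma\le\delta$. Since $r(s)\le21r_j$ for $j=0,1$, the main terms are at least an absolute multiple of $\mathcal E_0+\mathcal E_1$. They dominate the error, so $\mathcal C(p)>0$. ∎

A first consequence is that the curve crosses a spherical shell only a bounded number of times, in every dimension.

**Lemma 3.** There is an absolute constant $N$ with the following property. For any arc $\mathcal A$ and any concentric closed balls $B$ and $2B$ of radii $R$ and $2R$, at most $N$ components of $\mathcal A\cap2B$ meet $B$.

*Proof.* Scale so that $R=1$. Each such component, except possibly the last, contains a point of $B$ followed by a point of $\partial(2B)$. Choose one such pair in each component. The two points of a pair are at distance at least one.

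Divide the range of heights of $2B$ into $m$ equal windows. Different pairs span disjoint intervals of heights, so at most $m$ of these intervals contain a division point. If the number of components is large in terms of $m$, some window thus contains more than $m^2$ pairs.

Let $(x,\bar x)$ be one of these pairs, and let $\hat x$ be any point of another. Apply (1) with $n=n_i(x)$, average with the weights $\nu_i$ of the ball $2B$, and use (3). This gives
$$\|(\bar x-x)\wedge(\hat x-x)\|=O(m^{-1/2}).$$
Hence all these pairs lie within $O(m^{-1/2})$ of one line. Divide the projection of $2B$ on this line into $m$ equal cells. Two of the pairs have their first points in a common cell and their second points in a common cell. For a large absolute $m$, this contradicts (5). ∎

### B. Flat arcs

For an arc $\mathcal A$, let $L(\mathcal A)$ be the supremum of $\ell/D$ over its subarcs. It is at least one, and it is finite because $\ell\le\Delta\max\|\gamma'\|$ and $\Delta\le D$.

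The next lemma applies when a single scalar accounts for most of the motion. Its decomposition into legs and loops is that of rainflow counting [12].

**Lemma 4.** Let $s(h)$ be real analytic on an arc $\mathcal A$, and let $\tau$ be a finite absolutely continuous measure on its heights. Suppose that, for $h<\bar h$,
$$|s(\bar h)-s(h)|\le\|\gamma(\bar h)-\gamma(h)\|\le|s(\bar h)-s(h)|+\tau[h,\bar h].$$
Then $\ell\le2D+13K\,L(\mathcal A)\,\tau(\mathcal A)$.

*Proof.* If $s$ is constant, then $\ell\le\tau(\mathcal A)$. Otherwise $s$ has finitely many critical points. By (5), whenever $h_0<h_1<h_2<h_3$ satisfy $s(h_0)=s(h_2)$ and $s(h_1)=s(h_3)$, we have
$$|s(h_1)-s(h_0)|\le2K\,\tau[h_0,h_3].\tag{7}$$

*Legs.* Let leg $0$ be the interval between a global minimizer and a global maximizer of $s$. To its right, form legs $1,2,\dots$ as follows. A leg that starts at a maximum ends at a minimizer of $s$ over the remaining interval, and vice versa. Form legs $-1,-2,\dots$ to the left in the same way.

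There are finitely many legs, they alternate in direction, and on each of them $s$ attains its extreme values at the endpoints. Their ranges $S_j$ satisfy $S_0\supset S_1\supset\cdots$ and $S_0\supset S_{-1}\supset\cdots$, with $S_j$ taken empty if leg $j$ does not exist.

Legs $j-1$ and $j+1$ cross $S_{j-1}\cap S_{j+1}$ in the same direction. By (7), the length of this intersection is at most $2K$ times the $\tau$-measure of legs $j-1,j,j+1$. Therefore
$$\sum_j|S_j|=|S_0|+|S_{-1}\cup S_1|+\sum_j|S_{j-1}\cap S_{j+1}|\le2D+6K\tau(\mathcal A).\tag{8}$$

*Loops.* Consider an ascending leg; descending legs are symmetric. The set where $s$ is below its running maximum on the leg is a finite union of intervals $(h_1,h_3)$ with $s(h_1)=s(h_3)$. For each of them, let $h_2$ minimize $s$ on it, and let $h_0<h_1$ be the last earlier height in the leg with $s(h_0)=s(h_2)$.

On $[h_0,h_3]$ the function $s$ stays between $s(h_0)$ and $s(h_1)$. By (7), this subarc has diameter at most $(2K+1)\tau[h_0,h_3]$. From all these intervals, on all legs, select a subfamily with the same union that covers no point more than twice. The part of $\mathcal A$ over the union then has length at most $2(2K+1)L(\mathcal A)\tau(\mathcal A)$.

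Outside the union, $s$ coincides with its running extremum on each leg, so the integral of $|s'|$ there is at most $\sum|S_j|$. Since $\|\gamma'\|\le|s'|+d\tau/dh$ almost everywhere, (8) completes the proof. ∎

### C. Arcs that are not flat

The *outer thirds* of an arc are its parts over the lowest and the highest third of its interval of heights. We show that one of them is short.

**Lemma 5.** For each $M\ge1$ there is a constant $C_M$, depending only on $M$, such that every arc with $D\le M\Delta$ has an outer third of length at most $C_M\sqrt{\Delta\ell}$.

*Proof.* Normalize so that $h\in[0,1]$ and $\gamma(0)=0$. Then $\|\gamma\|\le M$ and $\ell\ge1$. In this proof, the positive constants $c,C$ and all implied constants depend only on $M$.

Write $\gamma=y+he$ and $p=y_p+h_pe$, with $y$ and $y_p$ horizontal. Let $\Lambda$ be the smaller of the integrals of $\|y'\|$ over the two outer thirds. It suffices to prove $\Lambda^2\le C\ell$. For any $p$, we have $|h-h_p|\ge(1+|h_p|)/9$ throughout one of the outer thirds, and hence
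$$\int_0^1(h-h_p)^2\|y'\|^2\,dh\ge c\,(1+h_p^2)\Lambda^2.\tag{9}$$

Call a landmark *far* if $\|p\|>2M$, and *near* otherwise. Define
$$\Theta=\sum_i w_i\frac{1+h_{p_i}^2}{(1+\|p_i\|)^3},\qquad Z=\min_a\sum_{\text{far}}w_i\frac{\|a\wedge y_{p_i}\|^2}{\|p_i\|^3},$$
where the minimum is over horizontal unit vectors, and fix a minimizer $a$.

Let $\psi$ be the orthogonal projection of $a\cdot y'$ onto the affine functions in $L^2[0,1]$. Integration by parts bounds $\int a\cdot y'$ and $\int h\,a\cdot y'$ by $2M$, so $|\psi|,|\psi'|\le C$. Set
$$J_p=\int_0^1(y'-\psi a)^{\mathsf T}H_p\,\gamma'\,dh.$$
Since $y'-\psi a$ is horizontal, (2) gives $\sum w_iJ_{p_i}=0$.

*Near landmarks.* We have $y'-\psi a=\gamma'-(e+\psi a)$ and $H_p\gamma'=n_p'$. Integrating the contribution of $e+\psi a$ by parts gives
$$J_p=\int_0^1\gamma'^{\mathsf T}H_p\gamma'\,dh+O(1).$$
Moreover,
$$\gamma'^{\mathsf T}H_p\gamma'=\frac{\|\gamma'\wedge(\gamma-p)\|^2}{r_p^3}\ge\frac{\|(h-h_p)y'-(y-y_p)\|^2}{(3M)^3}.$$
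By (9), we obtain
$$J_p\ge c\,(1+h_p^2)\Lambda^2-C.\tag{10}$$

*Far landmarks.* On the ball of radius $M$ about the origin, $r_p$ is comparable to $\|p\|$. Put
$$\beta_p=\frac{1+h_p^2+\|a\wedge y_p\|^2}{\|p\|^3},$$
so that $a^{\mathsf T}H_pa=\|P(a)(\gamma-p)\|^2/r_p^3\le C\beta_p$. With $z=P(a)y$, the integrand of $J_p$ is
$$y'^{\mathsf T}H_py'-\psi\,a^{\mathsf T}H_py'+z'^{\mathsf T}H_pe+(a\cdot y'-\psi)\,a^{\mathsf T}H_pe.$$

The second term is at most $\frac12y'^{\mathsf T}H_py'+C\beta_p$ in absolute value.

The third term equals $-(z'\cdot n_p)(e\cdot n_p)/r_p$. Both $z'$ and $e$ are orthogonal to $a$, so its absolute value is at most $\|z'\|\,a^{\mathsf T}H_pa\le C\beta_p\|z'\|$.

For the fourth term, write $a^{\mathsf T}H_pe=-(h-h_p)\,g(\gamma)$, where $g(x)=a\cdot(x-p)/\|x-p\|^3$. Since $g(\gamma)=g(0)+O(\|p\|^{-3})$, this is an affine function of $h$ plus $O(\beta_p)$. The affine part contributes zero to the integral, by the choice of $\psi$.

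Altogether,
$$J_p\ge\frac c{\|p\|^3}\int_0^1\Big((h-h_p)^2\|y'\|^2+\|y'\wedge(y-y_p)\|^2\Big)dh-C\beta_p\ell.\tag{11}$$

*Summation.* By the minimality of $Z$,
$$\sum_{\text{far}}w_i\frac{\|y'\wedge(y-y_{p_i})\|^2}{\|p_i\|^3}\ge\|y'\|^2\max(0,Z/2-C\Theta).$$
Summing (10) and (11) with weights $w_i$, and using (9) and $\int_0^1\|y'\|^2\ge\Lambda^2$, we get
$$0\ge c\Lambda^2\big(\Theta+\max(0,Z/2-C\Theta)\big)-C\ell\,(\Theta+Z).$$
The factor in the first parentheses is at least $c(\Theta+Z)>0$. Hence $\Lambda^2\le C\ell$. ∎

### D. Combined bound

We now answer Problem 1. Regularity is no longer assumed.

**Theorem 2.** There is an absolute constant $C$ such that the following holds in every dimension $d\ge2$, for all weighted landmarks that do not lie on one horizontal line, and for every curve $\Gamma$ of Definition 1.

1. Every arc satisfies $\ell\le2D+C\sqrt{D\Delta}$. If $d=2$, then $\ell\le2D+C\Delta$.
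2. The part of $\Gamma$ in any ball of radius $R$ has length at most $CR$.

*Proof.* We first treat regular curves.

*Step 1: $\ell/D$ is bounded.* Fix an arc $\mathcal A_0$ and put $L=L(\mathcal A_0)<\infty$. Let $\eta=1/(16N)$, and choose an absolute $\varepsilon\in(0,1)$ with
$$39K(1+1/\eta)\sqrt\varepsilon\le1/4.$$

Take any subarc of $\mathcal A_0$, and let $D$ be its diameter. As long as its heights span more than $\varepsilon D$, remove its shorter outer third. The number of removals is bounded by an absolute constant. By Lemma 5 with $M=1/\varepsilon$, each removed piece has length $O(D\sqrt L)$.

The remaining arc $\mathcal A$ lies in a ball of radius $D$, and its heights span at most $\varepsilon D$. By (4), some landmark $p$ satisfies
$$\int_{\mathcal A}\|P(n_p)\gamma'\|\,dh\le3\sqrt\varepsilon\,D.$$
Let $B$ be the closed ball of radius $\eta D$ about $p$. Remove the components of $\mathcal A\cap2B$ that meet $B$. By Lemma 3 there are at most $N$ of them, so their total length is at most $4N\eta LD=LD/4$.

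At most $N+1$ arcs remain, and on them $r_p\ge\eta D$. The maximum $\bar r$ of $r_p$ on $\mathcal A$ therefore satisfies $\bar r\le r_p+D\le(1+1/\eta)r_p$ on these arcs. Since $\gamma=p+r_pn_p$, Lemma 4 applies to each of them with
$$s=r_p,\qquad d\tau=\bar r\,\|n_p'\|\,dh\le(1+1/\eta)\|P(n_p)\gamma'\|\,dh.$$
By the choice of $\varepsilon$, their total length is at most $2(N+1)D+LD/4$.

Adding the three contributions, dividing by $D$, and taking the supremum over subarcs gives
$$L\le O(\sqrt L)+L/2+2(N+1).$$
As $L$ is finite, it is at most an absolute constant $L_0$.

*Step 2: the stated bounds.* By Lemma 3, any arc has length at most $4NL_0R$ inside a ball of radius $R$. This proves the second claim.

For the first claim, choose points $x^\pm$ of the arc at distance $D$, and let $a=(x^+-x^-)/D$. Use Lemma 2 for a ball of radius $D$ containing the arc. For every $x$ on the arc, applying (3) to the pairs $x,x^+$ and $x,x^-$ gives
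$$\sum_i\nu_i\|P(n_i(x))a\|\le8\sqrt{\Delta/D}.$$
By (1), we have $\|P(a)\gamma'\|\le\|P(n_i)\gamma'\|+\|\gamma'\|\,\|P(n_i)a\|$. Averaging over $i$, integrating, and using (4) and $\ell\le L_0D$, we obtain
$$\int\|P(a)\gamma'\|\,dh\le(3+8L_0)\sqrt{D\Delta}.$$
Now apply Lemma 4 with $s=a\cdot\gamma$ and $d\tau=\|P(a)\gamma'\|\,dh$. If $d=2$, take $a$ horizontal instead, so that $d\tau=dh$.

*Step 3: general curves.* Approximate $\gamma$ as in Lemma 1. The constants do not depend on the dimension, $D$ converges, and length is lower semicontinuous, so the first inequality passes to the limit. If $d=2$, the approximating curves lie in the original plane, so the planar argument applies to them as well. For the second claim, take the ball open and apply lower semicontinuity to finite unions of arcs contained in it. ∎

## IV. SHARPNESS AND APPLICATIONS

### A. Hairpins and the field of view

The next result shows that the coefficient $2$ is optimal, and that the diameter in Theorem 2 cannot be replaced by the distance between the endpoints. The arcs responsible for this appear as soon as the FOV exceeds a right angle.

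**Proposition 1.** Let $b=0$ and $e=v_0$.

1. If all pairwise angles between bearings are at most $\phi<\pi/2$ along an arc of $\xi_{v_0}$, then $\ell\le\Delta/\cos\phi$.
2. For every $\phi>\pi/2$ and every sufficiently small $\varepsilon>0$, there are non-collinear unweighted landmarks in the plane and an arc of $\xi_{v_0}$ along which all pairwise angles are less than $\phi$, with $\ell\ge2$, with $D\le1+3\varepsilon$, and with endpoints at distance at most $2\varepsilon$.

*Proof.* 1) The arc avoids the landmarks, so (2) holds on it. Where all bearings coincide, they equal $e$ and $\gamma'=e$. Elsewhere, write $H=T(I-G)$ with
$$T=\sum_i\frac{w_i}{r_i},\qquad G=\frac1T\sum_i\frac{w_i}{r_i}u_iu_i^{\mathsf T},\qquad\|G\|<1.$$
By (2), $\gamma'$ is a positive multiple of $\sum_{m\ge0}G^me$. The convex cone generated by the bearings contains $e$, and $G$ maps it into itself because $u_i\cdot u_j\ge0$. It therefore contains $\gamma'$. Any two vectors of this cone make an angle of at most $\phi$, so $1=e\cdot\gamma'\ge\|\gamma'\|\cos\phi$.

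2) Use coordinates $(y,h)$ with $e=(0,1)$. Choose an integer $m\ge2$ such that $\theta=\arcsin(1/m)<\phi-\pi/2$. Place one landmark at the origin, and $m$ landmarks at
$$(1,0)+jS(\sin\theta,\cos\theta),\qquad j=1,\dots,m,$$
with $S$ large. The function $F=\partial\vartheta/\partial y$ is increasing in $y$, and it vanishes at $\gamma(h)=(y(h),h)$.

We have $F(1,0)=1-m\sin\theta=0$, so $y(0)=1$. As $S\to\infty$,
$$F(2,\pm\varepsilon)\to\frac2{\sqrt{4+\varepsilon^2}}-1<0,$$
so $y(\pm\varepsilon)>2$ for large $S$. For $|h|\le\varepsilon$, the point $(1-\varepsilon,h)$ lies to the left of the line carrying the $m$ distant landmarks. Each of their bearings then has horizontal component greater than $1/m$. Hence $F(1-\varepsilon,h)<0$, and $y(h)>1-\varepsilon$.

Take the maximal arc through $(1,0)$ on which $y\le2$. It lies in $[1-\varepsilon,2]\times[-\varepsilon,\varepsilon]$ and has both endpoints on $y=2$, which gives the three metric claims. For large $S$, one bearing along it is $(-1,0)+O(\varepsilon)$ and the others are $(\sin\theta,\cos\theta)+O(\varepsilon)$. Their sum points upward, so the arc lies in $\xi_{v_0}$. All pairwise angles are at most $\pi/2+\theta+O(\varepsilon)<\phi$. ∎

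### B. Homing by interpolation of the average bearing

A natural homing path moves the average bearing along a straight segment from its initial value to its value at home. Away from the landmarks, this is the trajectory of the Newton law
$$\dot x=-H^{-1}\big(\nabla\vartheta(x)-\nabla\vartheta(x^*)\big).$$
This law needs ranges to evaluate $H$, and it does not enforce FOV constraints. Its path length is nevertheless bounded independently of how ill-conditioned $H$ is.

**Corollary 1.** Let a ball of radius $R$ contain non-collinear landmarks and two further distinct points $x_0,x^*$. For $\lambda\in[0,1]$, let $x(\lambda)$ minimize $\vartheta(x)-g_\lambda\cdot x$, where
$$g_\lambda=(1-\lambda)\nabla\vartheta(x_0)+\lambda\nabla\vartheta(x^*).$$
This path from $x_0$ to $x^*$ has length at most $CR$, with $C$ absolute.

*Proof.* Non-collinearity gives $\|g_\lambda\|<W$ and makes $\vartheta$ strictly convex, so the path is well defined and continuous. Let $e$ point along $g_1-g_0$, and let $b=P(e)g_0$. The path lies on $\Gamma$, and its height is nondecreasing by monotonicity of the subdifferential. By Theorem 2, it suffices to show that it stays in the concentric ball of radius $4R$.

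Suppose that a point $x$ of the path lies outside this ball. Let $\bar p$ be the weighted centroid of the landmarks, and put
$$a=\frac{x-\bar p}{\|x-\bar p\|},\qquad Q=\sum w_i\|P(a)(p_i-\bar p)\|^2>0.$$
At $x$ we have $r_i\ge3R$ and $a\cdot n_i\ge0$. Therefore
$$W-a\cdot\nabla\vartheta(x)\le\sum w_i\|P(a)n_i\|^2\le\frac Q{9R^2}.$$
At $\hat x\in\{x_0,x^*\}$ we have $r_i\le2R$. Since the centroid minimizes the second moment,
$$W-a\cdot\nabla\vartheta(\hat x)\ge\sum w_i\frac{\|P(a)(\hat x-p_i)\|^2}{8R^2}\ge\frac Q{8R^2}.$$
This is impossible, because $\nabla\vartheta(x)$ is a convex combination of $\nabla\vartheta(x_0)$ and $\nabla\vartheta(x^*)$. ∎

### C. Geometric quantiles

Let $\mu$ be a probability measure on $\mathbb R^d$, and let
$$\vartheta_\mu(x)=\int\big(\|x-p\|-\|p\|\big)\,d\mu(p).$$
For $\|g\|<1$, the geometric quantile $q(g)$ is the minimizer of $\vartheta_\mu(x)-g\cdot x$ [2].

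**Corollary 2.** Suppose that $\mu$ is not supported on a line. For any unit vector $e$ and any $b\perp e$ with $\|b\|<1$, the curve $t\mapsto q(b+te)$, defined for $\|b+te\|<1$, satisfies both conclusions of Theorem 2 with the same constant.

*Proof.* The function $\vartheta_\mu(x)-b\cdot x$ is strictly convex and coercive, so Definition 1 gives a curve $\Gamma_\mu$. As in Corollary 1, the quantile curve moves monotonically along it.

Approximate $\mu$ weakly by finitely supported probability measures with non-collinear supports. The integrand defining $\vartheta_\mu$ is bounded and continuous in $p$ for each $x$, and is $1$-Lipschitz in $x$. The objectives therefore converge locally uniformly. By convexity and uniqueness, their minimizers on horizontal hyperplanes converge locally uniformly in $h$. Lower semicontinuity of length concludes the proof. ∎

## V. CONCLUSIONS

We showed that, for non-collinear landmarks, the length of an isonormal arc is at most an absolute multiple of its diameter, in any dimension and for any number of landmarks. A flat arc can be about twice as long as its diameter, and no longer. The same estimate bounds geometric quantile curves and the homing paths obtained by interpolating the average bearing. It remains open to find the best constant in $\ell\le CD$, and to decide whether the planar bound $\ell\le2D+C\Delta$ holds in all dimensions.
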